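# One Needle per Sort: Worst-Case Limits of Sorted Sparse and Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

ELSAA approximates softmax attention on $n$ tokens by sorting queries and keys into blocks of size $b$, attending inside the blocks, and adding a branch of rank $r$. We determine, up to logarithmic factors, how small the budget $b+r$ can be when the sort, the features and the gates are chosen optimally for each input. For any fixed worst-row $\ell_1$ error $0<\varepsilon<1/2$, the worst-case budget is $n^{1/2}$ in head dimension two, $n^{2/3}$ in dimension three, and $n$ in every dimension from four on. If queries and keys are the same unit vectors up to a common scale, this jump disappears: at small constant error the budget is $n^{1-1/d}$ in every fixed dimension $d\ge2$. The upper bounds are existence results, and follow from a separator theorem for attention that holds at every temperature. Additional sorts do not remove the obstruction. For every fixed $k$ we construct inputs in dimension five on which each query attends to $k$ keys, yet $L<k$ sorts leave mean error at least $1-L/k-\eta$ unless $b+r=\Omega_{k,\eta}(n)$. The constant $1-L/k$ is exact for these inputs.

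## 1. Introduction

For queries and keys $Q,K\in\mathbb R^{n\times d}$, with the usual scale absorbed into $Q$, attention applies the matrix

$$P_{ij}=\frac{\exp\langle Q_i,K_j\rangle}{\sum_{j'}\exp\langle Q_i,K_{j'}\rangle}$$

to the values. Hybrid methods replace $P$ by a sparse matrix plus a low-rank matrix. In ELSAA (Heidari et al., 2026), the sparse matrix comes from sortLSH: queries and keys are sorted by a hash and cut into aligned blocks of size $b$. With a low-rank branch of rank $r$, the layer uses $n(b+r)$ interactions.

Heidari et al. support the design with a rank theorem. If the sparse support has a matching of size $n-r$, then a generic hybrid matrix has full rank. Square diagonal blocks always contain a perfect matching, so this criterion holds for every sort. It does not say whether the hybrid matrix can be close to $P$.

We ask how far any improvement of the hash, the features or the fusion rule could take this design. Retrieval shows where the difficulty lies. If each query needs one key, a sort can place the query next to that key. If each query needs two keys, the sort must also place those two keys next to each other, and the requests of different queries conflict. We show that these conflicts are essentially planar in head dimension at most three. In dimension four they can form an expander.

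Our contributions are as follows. First, we prove a separator theorem for attention in dimensions two and three, with no assumption on the norms or distribution of the inputs. Second, we find the worst-case rank needed with one sort at fixed worst-row error below $1/2$, for all block sizes up to a small constant times $n$. It is $\widetilde\Theta(n/b)$ for $d=2$, $\widetilde\Theta(n/\sqrt b)$ for $d=3$, and $\Theta(n)$ for $d\ge4$. We also find it for tied unit-norm inputs in every fixed dimension $d\ge 2$, at small error. Third, we construct retrieval inputs on which each sort recovers one needle per query, and neither $o(n)$ block size nor $o(n)$ rank recovers appreciably more.

## 2. Related Work

**Sorted and hybrid attention.** Sorting into blocks is used by Reformer (Kitaev et al., 2020), SMYRF (Daras et al., 2020) and HyperAttention (Han et al., 2024). Scatterbrain (Chen et al., 2021) proves that a sparse plus low-rank matrix can be much more accurate than either part alone. We know of no earlier matching bounds for the case where the sparse part must come from a sort.

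**Limits of attention approximation.** Alman and Song (2023) and Haverbeck et al. (2026) prove conditional running-time lower bounds. Gupta et al. (2025) use halfspace range searching to approximate attention with polynomially bounded entries in time $\widetilde O(n^{2-1/d})$ for fixed $d$. We also view attention rows through halfspaces. Their algorithm shows that our unconditional quadratic bound at $d=4$ is a property of the architecture.

Sui et al. (2026) study rank alone under our error measure, and force full rank with a lattice example in fixed dimension. Their example is close to the identity, so small blocks handle it. Our grid instances adapt it. Ye et al. (2026) prove a lower bound for block selection from compressed summaries, whereas our sorts may inspect the whole input. Sanford et al. (2023) realize arbitrary $k$-sparse averages by attention, in dimension growing with $k$.

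**Separators and rigidity.** We combine Matoušek's partition theorems (1992a,b) with the method of deriving separators from flows and crossings (Biswal et al., 2010; Matoušek, 2014). The recursion is nested dissection (Lipton et al., 1979). For tied inputs we use the cells of the fast Gauss transform (Greengard and Strain, 1991) and the separators of Miller et al. (1997). Our lower bounds concern a restricted, approximate form of matrix rigidity (Valiant, 1977). They use two standard devices: passing to a submatrix that the sparse part does not touch, and lifting point–line incidences to five dimensions.

## 3. Methodology

We consider one non-causal head. For a matrix $E$ with rows $E_i$, put

$$\|E\|_\infty=\max_i\|E_i\|_1,\qquad \|E\|_{\rm avg}=\frac1n\sum_i\|E_i\|_1 .$$

We call $\|P-\widehat P\|_\infty$ the *worst-row error* and $\|P-\widehat P\|_{\rm avg}$ the *mean error*. The first equals the largest output error over all queries and all values of norm at most one. Tildes hide powers of $\log n$, and constants may depend on parameters declared fixed.

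### 3.1 Sparse branch: sorts

A *sort of block size $b$* partitions the queries into $I_1,\dots,I_g$ and the keys into $J_1,\dots,J_g$. Here $|I_p|=|J_p|=b$, except that the last pair may be smaller. Its support is $\bigcup_p I_p\times J_p$.

### 3.2 Arbitrary fusion

An *$(L,b,r)$-operator* is a matrix $S+R$, where $\operatorname{rank}R\le r$ and $S$ vanishes outside the union $\Omega$ of the supports of $L$ sorts of block size $b$. The entries may be any real numbers, and everything may depend on the input.

Gates and denominators only rescale rows. Hence ELSAA, with $L_{\rm s}$ tables of $2^\gamma$ buckets in its low-rank branch, is a $(1,b,L_{\rm s}2^\gamma)$-operator. Our lower bounds apply to all $(L,b,r)$-operators.

### 3.3 Denominator-aware fusion

Our upper bounds use a narrower class. A *gated operator* has one sort and rows

$$\widehat P_i=\alpha_i P^{\rm block}_i+(1-\alpha_i)P^{\rm lr}_i .$$

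Here $P^{\rm block}_i$ is the exact softmax inside the block of query $i$, and $P^{\rm lr}$ is row-normalized linear attention with $r$ nonnegative features. The gate $\alpha_i$ is the block's share of the true softmax denominator.

## 4. A Separator View of Sorted Sparse + Low-Rank Attention

**Definition 4.1 (Tied inputs and needle inputs).** An input is *tied* if all keys are unit vectors and $Q=\beta K$ for some $\beta>0$.

It is a *$k$-needle input* if each query $i$ has a set $\mathcal N_i$ of $k$ keys with a common logit that exceeds every other logit in the row by at least $2\ln n$. Then each needle has weight at least $(1-1/n)/k$, and the other keys have total weight at most $1/n$.

**Definition 4.2 (Required rank).** Let $r_d(n,b,\varepsilon)$ be the least $r$ such that every input in dimension $d$ has a $(1,b,r)$-operator with worst-row error at most $\varepsilon$. Define $r_d^{\rm tied}$ in the same way over tied inputs.

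For needle inputs, approximation is governed by a matching among the entries that the support *misses*.

**Proposition 4.3 (Missed matching).** Fix a $k$-needle input and $L$ sorts with joint support $\Omega$. Let $\nu$ be the maximum size of a matching among the pairs $(i,j)\notin\Omega$ with $j\in\mathcal N_i$. For $1/n\le\varepsilon\le1$, the least rank $r^\star$ that achieves worst-row error $\varepsilon$ with these sorts satisfies

$$\frac{1/k-1/n-\varepsilon}{2\cdot4^L}\,\nu\;\le\; r^\star\;\le\;\nu .$$

General inputs mix sharp and diffuse rows at many scales. The next theorem shows that they can still be cut cheaply in low dimension.

**Theorem 4.4 (Separators for attention).** Let $d\in\{2,3\}$ with an arbitrary input, or let $d\ge2$ be fixed with a tied input. Let $A$ be an $N\times N$ submatrix of $P$, let $1\le a<N$ be an integer, and let $0<\delta<1/2$.

The rows and columns of $A$ can be split into diagonal blocks of sizes $a\times a$ and $(N-a)\times(N-a)$ with the following property. The off-diagonal part of $A$ is within worst-row error $\delta$ of a matrix that vanishes on both diagonal blocks and has nonnegative rank at most

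$$N^{1-1/(d-1)}\,(\delta^{-1}\log n)^{O(1)} .$$

**Theorem 4.5 (One sort).** Fix $d\ge2$ and $0<\varepsilon<1/2$. There is $c>0$ such that, for $1\le b\le cn$,

$$r_d(n,b,\varepsilon)=\begin{cases}\widetilde\Theta(n/b),&d=2,\\ \widetilde\Theta(n/\sqrt b),&d=3,\\ \Theta(n),&d\ge4.\end{cases}$$

If also $\varepsilon\le3^{-d}$, then

$$r_d^{\rm tied}(n,b,\varepsilon)=\widetilde\Theta\big(n/b^{1/(d-1)}\big).$$

Gated operators attain the upper bounds. The lower bounds lose no logarithms, and their inputs do not depend on $b$.

The case $d\ge4$ follows from a stronger statement, which covers mean error and several sorts.

**Theorem 4.6 (One needle per sort).** Fix an integer $k\ge2$ and $0<\eta<1$. There are $c,b_0>0$ such that, for all large $n$, some $k$-needle input satisfies the following for every $1\le L<k$.

1. Every $(L,b,r)$-operator with $b,r\le cn$ has mean error at least $1-L/k-\eta$.
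2. For every $b_0\le b\le n$, some $(L,b,0)$-operator has mean error at most $1-L/k+\eta$.

The input can be taken in dimension $4$ when $k=2$, and in dimension $5$ for every $k$. It can also be taken in dimension $O(k\log n)$, with unit keys and all logits in $[-4\ln n,4\ln n]$.

Appendix A proves the lower bounds and Theorem 4.6. Appendix B proves the separator theorem and the upper bounds of Theorem 4.5.

## 5. Complexity of Sorted Attention

Following Heidari et al., we charge a $(1,b,r)$-operator $n(b+r)$ interactions. The quantity $b+n/b^{1/(d-1)}$ is smallest, up to a constant, at $b=n^{1-1/d}$. Theorem 4.5 therefore gives these optimal worst-case counts, up to logarithmic factors.

| Inputs and fixed worst-row error | $d=2$ | $d=3$ | $d=4$ | fixed $d\ge5$ |
|---|---|---|---|---|
| Tied, $\varepsilon\le3^{-d}$ | $n^{3/2}$ | $n^{5/3}$ | $n^{7/4}$ | $n^{2-1/d}$ |
| Arbitrary, $\varepsilon<1/2$ | $n^{3/2}$ | $n^{5/3}$ | $n^2$ | $n^2$ |

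The two rows agree through dimension three and separate at dimension four. The table does not charge for finding the sort, the features or the gates.

## 6. Results and Discussion

**The obstruction comes from the blocks.** The four-dimensional hard input is within error $1/n$ of a matrix with two entries per row. Requiring the sparse part to come from one sort thus raises the budget from $2$ to $\Omega(n)$. No change of hash, feature map or fusion rule avoids this.

**More sorts can achieve what larger blocks cannot.** On the inputs of Theorem 4.6, increasing $b$ from a constant to $cn$ and $r$ from zero to $cn$ lowers the optimal mean error by at most $2\eta$. One more sort lowers it by about $1/k$.

**Other block selectors are covered.** The proof of part 1 never uses the sizes of the query groups. It therefore also applies when each query freely selects $L$ key blocks of size at most $b$, which includes attending to neighboring blocks.

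**The causal variant inherits the lower bound.** Put the hard keys in the first half of a sequence of length $2n$ and the hard queries in the second half. Give the second-half positions the padding key of Appendix A.2. Causal ELSAA treats the interactions between the halves with one sort and its low-rank branch, so part 1 with $L=1$ applies to the last $n$ rows.

**Scope.** The results are asymptotic and concern approximation of a given attention matrix. They do not bound the task accuracy of a network trained with ELSAA from the start.

## 7. Future Work

**Several sorts in dimension four.** In dimension five, no fixed number of sorts gives a sublinear budget. We do not know whether a fixed number suffices in dimension four.

**Mean error in dimension three.** Our $n^{2/3}$ lower bound uses the few queries on block boundaries. The optimal exponent under mean error may be smaller.

## 8. Conclusion

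At fixed worst-row error below $1/2$, one sort and a low-rank branch can approximate every attention matrix with subquadratically many interactions in dimensions two and three. From dimension four on they cannot, even when each query retrieves only two keys. Tied unit-norm inputs restore a polynomial saving in every fixed dimension.

## A. Proofs of the Lower Bounds

### A.1 Low rank outside the blocks

For an $(L,b,r)$-operator $S+R$, call row $i$ *tame* if $\sum_{j:(i,j)\notin\Omega}|R_{ij}|\le2$. A row that is not tame has $\ell_1$ error greater than $1$.

**Lemma A.1 (Capacity of the low-rank branch).** Let $F$ be a set of positions outside $\Omega$, all in tame rows, with at most one in each column. Then

$$\sum_{(i,j)\in F}|R_{ij}|\le2\cdot4^L r .$$

*Proof.* Toss an independent fair coin for each block of each sort. Keep a row if it is tame and all its $L$ blocks show heads. Keep a column if all its $L$ blocks show tails. Let $R'$ be $R$ with the other rows and columns set to zero.

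No position of $\Omega$ is kept, so $\|R'\|_\infty\le2$. Each position of $F$ is kept with probability $4^{-L}$, because its row and column lie in different blocks in every sort.

Set $Y_{ji}=\operatorname{sign}R_{ij}$ for $(i,j)\in F$, and $Y_{ji}=0$ otherwise. Then $\|Y\|_\infty\le1$. The matrix $R'Y$ has at most $r$ nonzero eigenvalues, each of modulus at most $2$. Therefore

$$\sum_{(i,j)\in F\text{ kept}}|R_{ij}|=\operatorname{tr}(R'Y)\le2r .$$

Taking expectations proves the lemma. ∎

*Proof of Proposition 4.3.* If the worst-row error is at most $\varepsilon\le1$, all rows are tame and every missed needle has $|R_{ij}|\ge1/k-1/n-\varepsilon$. Lemma A.1, applied to a maximum matching, gives the lower bound.

For the upper bound, let $S$ equal $P$ on $\Omega$. Let $R$ equal $P$ on the missed needles and zero elsewhere. The error is at most $1/n$. By Kőnig's theorem, $\nu$ rows and columns in total cover the support of $R$, so $\operatorname{rank}R\le\nu$. ∎

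### A.2 Proof of Theorem 4.6

**The needle pattern.** Define the constants

$$\zeta=\frac\eta{2k},\quad \theta=\frac\zeta{k^2},\quad g=\Big\lfloor\frac{2k^2}\theta\Big\rfloor+1,\quad C=\Big\lceil\frac{4k^2\ln g}{\zeta^2}\Big\rceil,\quad \Delta=\Big\lceil\frac{4kC}\zeta\Big\rceil .$$

Put $M=\lfloor n/C\rfloor$, so that $M\ge n/(2C)$ for large $n$. The keys are indexed by the $k^2M\le n$ points of

$$\Pi=\{0,\dots,k-1\}\times\{0,\dots,kM-1\},$$

together with enough copies of the padding point $(0,-1)$ to make $n$ keys.

Consider the $M^2$ lines $y=ax+y_0$ with $a,y_0\in\{0,\dots,M-1\}$. Each contains exactly $k$ points of $\Pi$ and avoids the padding point. A point lies on at most $M$ of them, and two distinct points lie on at most one. Give each query an independent uniformly random line. Its needles are the points of $\Pi$ on that line.

Call a key *crowded* if it is a needle of more than $\Delta$ queries. We claim that, with positive probability, both of the following hold.

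- **(a)** For every partition of $\Pi$ into parts of size at most $\theta M$, at most $\zeta n$ queries have two needles in one part.
- **(b)** At most $\zeta n$ queries have a crowded needle.

For (a), repeatedly merge two parts of size at most $\theta M/2$. This can only increase the count, so it suffices to treat partitions with at most $g$ parts. There are at most $g^{k^2M}\le e^{\zeta^2n/4}$ of them.

In a fixed partition, at most $k^2M\cdot\theta M/2=\zeta M^2/2$ pairs of points share a part. A random line contains such a pair with probability at most $\zeta/2$. By Hoeffding's inequality, this partition violates (a) with probability at most $e^{-\zeta^2n/2}$. Hence (a) fails with probability at most $e^{-\zeta^2n/4}$.

For (b), condition on the line of one query. Each of its needles lies on at most $n/M\le2C$ other sampled lines in expectation. It is therefore crowded with probability at most $2C/\Delta\le\zeta/(2k)$. The expected number of queries with a crowded needle is at most $\zeta n/2$, so (b) fails with probability at most $1/2$.

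Fix lines satisfying (a) and (b).

**Realization by attention.** With $\beta=2\ln n$, set

$$K_{(x,y)}=(y^2,\ xy,\ y,\ x^2,\ x),\qquad Q_{(a,y_0)}=\beta\,(-1,\ 2a,\ 2y_0,\ -a^2,\ -2ay_0).$$

The logit is $\beta y_0^2-\beta(y-ax-y_0)^2$. By integrality, this is a $k$-needle input in dimension $5$. When $k=2$ we have $x^2=x$, so the last two coordinates merge and the dimension is $4$.

For the version with small logits, take $k$ mutually orthogonal subspaces of dimension $O(\log n)$. Represent the distinct points with abscissa $x$ by unit vectors in subspace $x$ with pairwise inner products at most $1/2$. Normalized random sign vectors provide these. Set $Q_i=4\ln n\sum_{j\in\mathcal N_i}K_j$. Needles have logit $4\ln n$, and every other logit lies in $[-4\ln n,2\ln n]$.

**Part 1.** Let $b\le\theta M$. Call a query *good* if it has no crowded needle and its needles lie in $k$ different key blocks in each of the $L$ sorts. By (a) and (b), at least $(1-(L+1)\zeta)n\ge(1-\eta/2)n$ queries are good.

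Each sort covers at most one needle of a good query. The set $\mathcal N_i'$ of its missed needles therefore has at least $k-L$ elements. Put $\mu=(1-L/k)(1-1/n)$. A tame good row has error at least $\mu-\sum_{j\in\mathcal N_i'}|R_{ij}|$. Any other good row has error greater than $1\ge\mu$.

Each column contains at most $\Delta$ missed needles of tame good rows. These positions thus split into $\Delta$ sets to which Lemma A.1 applies. Summing over good rows gives

$$\|P-S-R\|_{\rm avg}\ \ge\ \Big(1-\frac\eta2\Big)\mu-\frac{2\cdot4^L\Delta r}n\ \ge\ 1-\frac Lk-\frac\eta2-\frac1n-\frac{2\cdot4^k\Delta r}n .$$

For $n\ge4/\eta$, part 1 follows with $c=\min\{\theta/(2C),\ \eta/(8\cdot4^k\Delta)\}$.

**Part 2.** Build one sort for each $x\in\{0,\dots,L-1\}$. Order the queries by their needle of abscissa $x$ and cut the list into blocks. Assign each such needle to the block of its first query. No block receives more keys than it has queries, so the remaining keys can complete the sort.

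A query misses this needle only if its run of queries with that needle began in an earlier block. Each block after the first contains at most one such run. The run has length at most $\Delta$ unless its key is crowded. So at most $\Delta n/b+\zeta n$ queries miss the needle.

Let $S$ equal $P$ on $\Omega$, and let $R=0$. The mean error is at most

$$1-\frac Lk\Big(1-\frac1n\Big)\Big(1-\frac\Delta b-\zeta\Big)\le1-\frac Lk+\eta$$

whenever $b\ge b_0=2\Delta/\eta$. ∎

### A.3 Lower bounds in Theorem 4.5

For $d\ge4$, apply Theorem 4.6 with $k=2$, $L=1$ and $\eta<1/2-\varepsilon$, padding the vectors with zero coordinates. For the remaining cases put $D=d-1$.

**Lemma A.2 (Cutting a grid).** A partition of $[m]^D$ into parts of size at most $b\le(m/2)^D$ cuts at least $Dm^D/(2b^{1/D})$ grid edges.

*Proof.* A finite set $T\subset\mathbb Z^D$ has at least two boundary edges on every axis-parallel line that meets it. By the Loomis–Whitney and AM–GM inequalities, it therefore has at least $2D|T|^{1-1/D}$ boundary edges. Summed over the parts, this is at least $2Dm^D/b^{1/D}$.

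The sum counts each cut edge twice, and each of the $2Dm^{D-1}$ edges leaving $[m]^D$ once. So at least $Dm^{D-1}(m/b^{1/D}-1)$ edges are cut, which gives the claim. ∎

**Dimensions two and three.** Let $m=\lfloor(n/D)^{1/D}\rfloor$. Use the keys $(z,\|z\|^2)$ for $z\in[m]^D$, padded with zero keys. For each grid edge with midpoint $p$, use the query $2\ln n\cdot(2p,-1)$. Repeat queries to reach $n$.

The logit is $2\ln n\cdot(\|p\|^2-\|z-p\|^2)$. The squared distance $\|z-p\|^2$ is $1/4$ at the endpoints of the edge and at least $5/4$ at every other lattice point. This is therefore a two-needle input.

The query of each edge cut by the key blocks misses a needle, and each key belongs to at most $2D$ edges. Lemma A.2 gives $\nu\ge m^D/(4b^{1/D})$. By Proposition 4.3, $r=\Omega(n/b^{1/D})$.

**Tied inputs.** Let $m=\lfloor n^{1/D}\rfloor$ and $\beta=4Dm^2$. For $z\in[m]^D$, put $u_z=z/\sqrt\beta$ and $K_z=(u_z,\sqrt{1-\|u_z\|^2})$. Pad with copies of the south pole, and set $Q=\beta K$. Since $\|u_z\|\le1/2$,

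$$\|z-z'\|^2\le\beta\|K_z-K_{z'}\|^2\le\tfrac43\|z-z'\|^2 .$$

Row $z$ of $P$ is proportional to $\exp(-\beta\|K_z-K_j\|^2/2)$. For large $n$ these numbers sum to at most

$$\sum_{v\in\mathbb Z^D}e^{-\|v\|^2/2}+ne^{-\beta/2}\le3^D .$$

Hence $P_{zz'}\ge e^{-2/3}3^{-D}>\frac12 3^{-D}$ whenever $\|z-z'\|\le1$.

For each cut edge $zz'$, one of the positions $(z,z)$ and $(z,z')$ lies outside $\Omega$. If the error is at most $3^{-d}$, then all rows are tame and $R$ is at least $3^{-D}/6$ at that position. A column arises from at most $2D$ edges. Lemmas A.1 and A.2 give $r=\Omega(n/b^{1/D})$. ∎

## B. Proofs of the Separator Theorem and the Upper Bounds

Fix an $N\times N$ submatrix $A$ of $P$ with key set $J$. We write its rows approximately as nonnegative combinations of indicators of key sets, called atoms. We then order the queries and keys so that few atoms cross any point of the order.

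### B.1 Cited results

Unless stated otherwise, halfspaces are open and their boundaries avoid the point set. A halfspace *splits* a set if it contains some but not all of its points.

- **(F1) Partitions** (Matoušek, 1992a,b). Take $m$ points in general position in $\mathbb R^2$ or $\mathbb R^3$. For an integer $2\le h<m$, they have a partition into parts of sizes in $[h,2h]$ such that every halfspace splits $O((m/h)^{2/3})$ parts. For an integer $1\le h<m/2$, they have a partition into parts of sizes in $[h,2h]$ such that every halfspace with at most $h$ points splits $O(\log m)$ parts.
- **(F2) Centerpoint theorem.** For any $N$ points in $\mathbb R^3$, there is a point such that every closed halfspace containing it contains at least $N/4$ of them.
- **(F3) Van Kampen–Flores theorem.** Under every continuous map of the complete graph on five vertices to the plane, two vertex-disjoint edges have intersecting images.
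- **(F4) Flows** (Grohe and Marx, 2009; see Hatzel et al., 2022, Lemma 4.1). A graph of treewidth $w\ge3$ has a nonempty vertex set $W$ and a distribution on $u$–$v$ paths for each $(u,v)\in W^2$, with the following property. A path drawn with uniformly random $(u,v)$ contains any given vertex with probability at most $\kappa=O(\log w/w)$.
- **(F5) Path decompositions** (see Bodlaender, 1998). A graph with $m$ vertices and treewidth $w$ has pathwidth $O((w+1)\log m)$. Every clique lies in some bag of any path decomposition.
- **(F6) Ball separators** (Miller et al., 1997). Take $m$ balls in $\mathbb R^D$, with $D$ fixed, that cover each point at most $\tau$ times. Deleting some $O(\tau^{1/D}m^{1-1/D})$ vertices of their intersection graph leaves components of size at most $\frac{D+1}{D+2}m$. For $D=1$, one simply cuts at a median.

### B.2 Atom systems and layouts

**Definition B.1 (Atom system).** An *atom system of accuracy $\delta$* is a family of sets $X\subseteq J$ with weights $u_{iX}\ge0$ such that every row satisfies

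$$\Big\|A_i-\sum_Xu_{iX}\mathbf 1_X\Big\|_1\le\delta .$$

Query $i$ *uses* $X$ if $u_{iX}>0$. Unused atoms are discarded. An *item* is a query or a key. A query is incident to the atoms it uses, and a key is incident to the atoms that contain it.

**Definition B.2 (Layout).** A *layout of width $w$* is a sequence of bags, each holding at most $w$ atoms. Each atom must lie in consecutive bags, and each item must have a *home bag* containing all its incident atoms.

The *atom graph* joins two atoms if they are incident to a common item. By (F5), every path decomposition of this graph is a layout.

**Lemma B.3 (Layouts give separators).** Suppose $A$ has an atom system of accuracy $\delta$ with a layout of width $w$. Then the conclusion of Theorem 4.4 holds with nonnegative rank at most $4w$.

*Proof.* List the $2N$ items in order of their home bags. The cyclic windows of $2a$ consecutive items contain $a$ queries on average, and the counts in neighboring windows differ by at most one. Some window therefore has exactly $a$ queries and $a$ keys. Let it define the first diagonal block.

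At most two gaps in the list separate the window from its complement. An atom incident to items inside and outside the window is incident to items on both sides of one of these gaps. It then lies in the home bag of the item just before that gap. So there are at most $2w$ such atoms.

Only these atoms contribute to the off-diagonal blocks of the matrix with rows $\sum_Xu_{iX}\mathbf 1_X$. Each contributes one nonnegative rank-one term to each of the two blocks. ∎

### B.3 Atoms for arbitrary inputs

Let $d\in\{2,3\}$. By continuity, we may perturb the input and halve $\delta$. So assume that the keys are in general position, no row has equal logits, and no two queries are linearly dependent.

Put $\ell=\lfloor\log_2N\rfloor+1$. The *scales* are $s=1,2,4,\dots,2^{\ell-1}$.

**Lemma B.4 (Atoms at each scale).** There is $t=O((\ell/\delta)^3)$ such that, for each scale $s$, the set $J$ has a partition into atoms of size at least $s/t$ with the following property. For every halfspace with at most $4s$ keys, the atoms it splits contain at most $\delta s$ keys in total. In particular, such a halfspace meets at most $5t$ atoms.

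*Proof.* Take $t\ge3$. If $s\le t$, use singletons.

Otherwise, form classes using the second part of (F1) with $h=4s$. If $N\le8s$, use the single class $J$ instead. Each class has between $s$ and $8s$ keys, and the halfspace splits $O(\ell)$ classes.

Refine each class by the first part of (F1) with $h=\lceil s/t\rceil$, which lies in $[2,2s/t]$. Within each split class, the halfspace splits $O(t^{2/3})$ atoms of size at most $4s/t$. The total is $O(\ell t^{-1/3}s)$ keys. This is at most $\delta s$ for a suitable $t=O((\ell/\delta)^3)$.

Finally, the atoms that meet the halfspace contain at most $5s$ keys in total, so there are at most $5t$ of them. ∎

Atoms of different scales count as distinct. Write $s(X)$ for the scale of $X$. There are at most $tN/s$ atoms of scale $s$, so

$$\sum_Xs(X)\le\ell tN,\qquad\text{and each key lies in at most }\ell\text{ atoms.}\tag{1}$$

The *depth* of a key for query $i$ is its position when $J$ is listed by decreasing logit. Let $T_{im}$ be the set of keys of depth at most $m$. It is cut out by a halfspace. Taking differences of consecutive entries gives

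$$A_i=\sum_{m=1}^N\lambda_{im}\mathbf 1_{T_{im}},\qquad \lambda_{im}>0,\qquad\sum_mm\lambda_{im}=\|A_i\|_1\le1 .$$

For $s\le m<2s$, replace $T_{im}$ by the union of the scale-$s$ atoms that it contains. This removes at most $\delta m$ keys, so the row changes by at most $\delta$. We obtain an atom system of accuracy $\delta$ in which

$$i\text{ uses }X\ \Longrightarrow\ X\subseteq T_{im}\text{ for some }m<2s(X).\tag{2}$$

### B.4 Dimension two

**Lemma B.5.** For $d=2$, this atom system has a layout of width $10t\ell$.

*Proof.* Number the queries $1,\dots,N$ by their angle in $[0,2\pi)$. We first prove a claim: if $i\le p\le i'$ and a key $x$ has depth less than $2s$ for both $i$ and $i'$, then it has depth less than $4s$ for query $p$ or for query $1$.

The shorter arc between the directions of $Q_i$ and $Q_{i'}$ contains the direction of $Q_p$ or of $Q_1$. That query is a nonnegative combination of $Q_i$ and $Q_{i'}$. Any key that beats $x$ for it must therefore beat $x$ for $i$ or for $i'$. This proves the claim.

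Say that $X$ is *visible* from $i$ if some key of $X$ has depth less than $2s(X)$ for $i$. Let bag $B_p$ contain the atoms that are visible from some $i\le p$ and from some $i'\ge p$. Each atom lies in consecutive bags.

By (2), $B_i$ is a home bag for query $i$. For a key $x$, choose the query $i$ that minimizes its depth. Every atom containing $x$ is used by some query, so by (2) it is visible from $i$. Thus $B_i$ is a home bag for $x$.

To bound the width, let $X\in B_p$ have scale $s$ and be used by $i_0$. Suppose $i_0\le p$; the other case is symmetric. Some $x\in X$ has depth less than $2s$ for a query $i'\ge p$. By (2), it also has depth less than $2s$ for $i_0$. By the claim, $X$ meets the top $\min(4s,N)$ keys of query $p$ or of query $1$. Lemma B.4 allows at most $10t$ such atoms per scale. ∎

### B.5 Dimension three

**Lemma B.6.** For $d=3$, this atom system has a layout of width $O(\ell^3\sqrt{tN}+t)$.

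*Proof.* At most $16t$ atoms have scale greater than $N/8$. We put these in every bag. Let $G$ be the atom graph on the remaining atoms, and let $w$ be its treewidth. By (F5), it suffices to show $w=O(\ell^2\sqrt{tN})$. We may assume $w\ge3$.

*Radial projection.* Translating the keys does not change $P$, so place a centerpoint of $J$ at the origin. By (F2), a halfspace with fewer than N/4 keys has the form $\{z:\langle q,z\rangle>c\}$ with $c>0$. It avoids the origin and is closed under $z\mapsto\lambda z$ for $\lambda\ge1$.

Let $e\subset H$ and $e'\subset H'$ be segments in two such halfspaces. Suppose their radial projections to the unit sphere meet. Then

$$\text{an endpoint of }e'\text{ lies in }H,\quad\text{or an endpoint of }e\text{ lies in }H'.\tag{3}$$

Indeed, by symmetry we may take $z\in e$ and $\lambda z\in e'$ with $\lambda\ge1$. Then $\lambda z\in H$. Since the complement of $H$ is convex, an endpoint of $e'$ lies in $H$.

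*Drawing $G$.* For each atom $X$ of $G$, choose a key $x_X\in X$. By (2), we can also choose a halfspace $H_X\supseteq X$ with fewer than $2s(X)$ keys. We draw each edge $XY$ by segments, and give each segment an owner and a halfspace containing it.

- If $X$ and $Y$ share a key $z$, use $[x_X,z]$ with owner $X$ and halfspace $H_X$. Follow it by $[z,x_Y]$ with owner $Y$ and halfspace $H_Y$.
- Otherwise, some query $i$ uses both atoms. Say $s(X)\ge s(Y)$. By (2), both lie in one set $T_{im}$ with $m<2s(X)$. Use $[x_X,x_Y]$ with owner $X$ and a halfspace that cuts out $T_{im}$.

A path consisting of a single atom $X$ is drawn as the degenerate segment $\{x_X\}$, with owner $X$ and halfspace $H_X$. All chosen halfspaces have fewer than $N/4$ keys, so (3) applies.

For a path $\gamma$, let $U(\gamma)$ be the set of keys in the halfspaces of its segments. Each atom of $\gamma$ owns at most two of these segments, so

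$$|U(\gamma)|\le4\sum_{X\in\gamma}s(X).\tag{4}$$

Every segment endpoint is a key in an atom of $\gamma$. By (3), if the projected drawings of $\gamma$ and $\gamma'$ meet, then an atom of $\gamma'$ meets $U(\gamma)$, or an atom of $\gamma$ meets $U(\gamma')$.

*Counting crossings.* Draw $\gamma$ and $\gamma'$ independently as in (F4). Let $\pi$ be the probability that their projected drawings meet. By (1) and (4), $\mathbb E|U(\gamma)|\le4\kappa\ell tN$. A fixed key lies in an atom of $\gamma'$ with probability at most $\ell\kappa$. Independence gives

$$\pi\le8\kappa^2\ell^2tN .$$

For a lower bound on $\pi$, draw five independent uniform vertices of $W$. For each of the ten pairs, independently draw a connecting path from (F4). The projected drawings define a continuous map from the complete graph on five vertices to the sphere. Its image is a finite union of great-circle arcs, so it misses a point, and (F3) applies.

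Hence one of the $15$ pairs of disjoint edges has intersecting images. The two paths of each such pair are distributed as $(\gamma,\gamma')$. Therefore $\pi\ge1/15$.

The two bounds give $1/\kappa\le\ell\sqrt{120tN}$. Since $\kappa=O(\log w/w)$ and $w\le\ell N$, we conclude that $w=O(\ell^2\sqrt{tN})$. ∎

### B.6 Tied inputs

**Lemma B.7.** For a tied input in fixed dimension $d=D+1\ge2$, the matrix $A$ has an atom system of accuracy $\delta$ with a layout of width $N^{1-1/D}(\delta^{-1}\log n)^{O(1)}$.

*Proof.* We have $P_{ij}=\exp(-\beta\|K_i-K_j\|^2/2)/Z_i$, where the term $j=i$ gives $Z_i\ge1$. Put

$$\Lambda=\ln(2n/\delta),\qquad\rho=\sqrt{2\Lambda/\beta},\qquad h=\delta\rho/(6\Lambda)\le\rho .$$

Tile $\mathbb R^d$ by cubes of diameter $h$. The atoms are their nonempty intersections with $J$. Query $i$ uses each atom $X$ that has a key within distance $\rho$ of $K_i$, with weight $u_{iX}=\min_{j\in X}A_{ij}$.

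The keys in all other atoms have total weight at most $ne^{-\Lambda}=\delta/2$. Within an atom used by $i$, the logits vary by at most $\beta(2\rho h+h^2)/2\le\delta/2$. So the accuracy is $\delta$.

Choose a key in each atom, and take the spherical cap of Euclidean radius $4\rho$ around it. Atoms are disjoint, so adjacent atoms are used by a common query. Their chosen keys are then within $2(\rho+h)\le4\rho$, and their caps intersect. By counting cubes, each point lies in at most $\tau=O((\Lambda/\delta)^d)$ caps.

Put the at most $\tau$ atoms whose caps contain the north pole in every bag. Stereographic projection turns the other caps into balls in $\mathbb R^D$. Apply (F6) recursively, concatenating the path decompositions of the components and adding the separator to every bag. The recursion has depth $O(\log N)$, so the width is $O(\tau N^{1-1/D}\log N)$. ∎

*Proof of Theorem 4.4.* Combine Lemma B.3 with Lemma B.5, B.6 or B.7. ∎

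### B.7 Upper bounds in Theorem 4.5

For arbitrary inputs with $d\ge4$, the bound $r\le n$ is immediate: use one feature per key. In the other cases put $D=d-1$, $g=\lceil n/b\rceil$ and $\delta=\varepsilon/(2\lceil\log_2n\rceil)$.

**The sort.** Starting from $P$, split every diagonal block of size $N>b$ by Theorem 4.4 with $a=b\lfloor\lceil N/b\rceil/2\rfloor$. All final blocks have size exactly $b$, with at most one smaller exception. They therefore form a sort, with support $\Omega$.

Splits occur at depth $h$ only if $2^h<g$. At that depth there are at most $2^h$ blocks, each of size at most $b\lceil g/2^h\rceil\le4n/2^h$.

**The features.** Let $R$ be the sum of all the off-diagonal approximations, extended by zeros. It vanishes on $\Omega$, and its nonnegative rank is at most

$$\widetilde O\Big(\sum_{h:\,2^h<g}2^h\,(n/2^h)^{1-1/D}\Big)=\widetilde O\big(n^{1-1/D}g^{1/D}\big)=\widetilde O\big(n/b^{1/D}\big).$$

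Let $p_i$ be row $i$ of $P$ with its entries in $\Omega$ set to zero. Each row takes part in at most $\lceil\log_2n\rceil$ splits, so $\|p_i-R_i\|_1\le\varepsilon/2$.

**The fusion.** The gate is $\alpha_i=1-\|p_i\|_1$, and $\alpha_iP_i^{\rm block}$ equals $P_i$ on $\Omega$. If $R_i\ne0$, set $P_i^{\rm lr}=R_i/\|R_i\|_1$. The error in row $i$ is then

$$\big\|p_i-\|p_i\|_1P_i^{\rm lr}\big\|_1\le\|p_i-R_i\|_1+\big|\|R_i\|_1-\|p_i\|_1\big|\le\varepsilon .$$

If $R_i=0$, then $\|p_i\|_1\le\varepsilon/2$, and taking $P_i^{\rm lr}$ uniform gives error at most $\varepsilon$. All such rows share one additional feature. The result is a gated operator with the claimed rank and error. ∎
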